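# A Polynomial-Time Approximation Scheme for Concentrator Location on Trees with Unsplittable Demands, Arbitrary Capacities and $1+\varepsilon$ Overload

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Local Access Telecommunication Network (LATN) design when the contiguity restriction is dropped but each demand must still go to a single concentrator. Cable costs are proportional to traffic and equal in both directions, and each candidate concentrator has its own capacity and installation cost. This is unsplittable hard-capacitated facility location on a tree. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm that finds, for any feasible instance, a design costing at most $1+\varepsilon$ times the optimum and loading each concentrator to at most $1+\varepsilon$ times its capacity. Demands and capacities are arbitrary. Some overload is unavoidable unless P = NP. The earlier scheme of Bateni and Hajiaghayi takes polynomial time for almost uniform capacities and quasi-polynomial time in general. For arbitrary metrics, we obtain a randomized polynomial-time algorithm with the same overload and expected cost $O(\log n)$ times the optimum.

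## 1 Introduction

An access network carries the traffic of its customers over a tree of cables to concentrators of limited capacity. The planner chooses the concentrators and assigns each customer to one of them, balancing installation costs against cable costs.

The exact algorithms for this task rely on the *contiguity restriction*: the nodes served by one concentrator must form a subtree. A design is then a partition of the tree. Building on the Limited Column Generation procedure of Shaw [11], Cho [4] finds an optimal partition in $O(n^2H)$ time, where $H$ is the largest capacity. Flippo *et al.* [7] treat more general costs in $O(nH^2)$ time.

The restriction can be arbitrarily expensive. Take a star with two unit demands and two free concentrators of unit capacity on four different leaves. Both demands must cross the center, so under contiguity they cannot use both concentrators. One customer needs a concentrator at its own node, whatever the price.

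Without contiguity the problem contains bin packing, and even feasibility is strongly NP-complete. One therefore allows a small overload and compares the cost with the optimum that has no overload. The closest earlier work is that of Bateni and Hajiaghayi [2]. With overload $1+\varepsilon$, they obtain cost ratio $1+\varepsilon$ on trees and $O(\log n)$ in general metrics. Their running time is polynomial for almost uniform capacities and quasi-polynomial for arbitrary ones. Behsaz, Salavatipour and Svitkina [3] give constant ratios for uniform capacities with overloads $3/2$ and $4/3$. Nematollahi and Vaz [10] study a related tree problem with capacitated cable types.

Our main result is that both guarantees of [2] can be obtained in polynomial time for arbitrary capacities. To our knowledge, this was not known even on trees.

The difficulty is that demands of $\Theta(\log n)$ relevant magnitudes may cross one edge. Counting each kind takes $\Theta(\log^2 n)$ bits in all, and a polynomial dynamic program can afford only $O(\log n)$. We use three ideas.

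1. Before splitting a part of the tree, we remove its few largest customers and concentrators and treat them as if they stood at one point. The overload they can take absorbs the rounding errors of the split.
2. We exchange the destinations of routes through a common point, so that all but $O((\log n)^{2/3})$ relevant kinds of demand disappear there. Each route pays for at most one exchange.
3. We construct a hierarchy of the tree, with at most ten access points per part, in which these changes are cheap.

Portals and random shifts come from Arora [1]. Our hierarchy also uses heavy paths [14] and cutting by depth [9]. The exchange is related to linear grouping [6], and its fixed size boundaries were suggested by the q-digest [13]. The single-point subproblem is solved in the manner of Hochbaum and Shmoys [8], and the final rounding is that of Shmoys and Tardos [12].

Section 2 states the problem and a relaxation. Section 3 gives the decomposition procedure and the main theorem. Sections 4, 5 and 6 prove the three results on which it rests.

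## 2 Problem Description

Let $T=(V,E)$ be a tree with integer edge lengths $\ell_e\ge1$; edges of length zero are contracted beforehand. Customer $j$ is at vertex $v_j$ and has a positive integer demand $d_j$. Candidate concentrator $i$ is at vertex $v_i$ and has a positive integer capacity $u_i$ and an integer installation cost $f_i\ge0$. The problem is

$$
(U)\qquad
\begin{array}{lll}
\min & \sum_i f_iy_i+\sum_{i,j}d_j\,\mathrm{dist}(v_j,v_i)\,x_{ij}\\
\text{s.t.} & \sum_i x_{ij}=1 & \text{for all } j\\
& \sum_j d_jx_{ij}\le u_iy_i & \text{for all } i\\
& x_{ij},\,y_i\in\{0,1\}.
\end{array}
$$

We assume that $(U)$ is feasible and write $OPT$ for its value. A variable concentrator cost can be modeled by a pendant edge. Unlike the model in [4], $(U)$ has no fixed cable charges, and several candidates at one vertex may be installed together.

Customers and concentrators are called *objects*. The *size* of an object is its demand or capacity. Fix a power of two $\varepsilon\le1/8$. It suffices to obtain factors $1+O(\varepsilon)$. Let $N$ be the input length, and let $n$ be an upper bound on the total number of vertices and objects. We take $n$ sufficiently large in terms of $\varepsilon$. Logarithms are binary, and $\lfloor x\rfloor_2$ is the largest power of two not exceeding $x$, with $\lfloor0\rfloor_2=0$.

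A positive number $s$ is *standard* if it is a multiple of $\varepsilon\lfloor s\rfloor_2$. Each interval $[2^k,2^{k+1})$ contains $1/\varepsilon$ standard numbers. We round demands down and capacities up to standard numbers, which are again integers. This does not increase $OPT$, and undoing it changes costs and relative loads by factors $1+O(\varepsilon)$. For an object $o$, put
$$\beta_o=\varepsilon\lfloor \mathrm{size}(o)\rfloor_2 .$$

We describe traffic by *labels*. The *exact label* $\langle s\rangle$, for $s$ standard, stands for demands equal to $s$. The *bulk label* $[b]$, for $b$ a power of two, stands for demands at most $b$. Their *values* are $s$ and $b$. We write $t\preceq t'$ if $t=t'$, or if $t'$ is a bulk label whose value is at least that of $t$.

A *vector* has finitely many nonzero entries, indexed by pairs (vertex, label). Positive entries are traffic and negative entries are room. To *clear* a vector is to send all its traffic into its room. Traffic with label $t$ may use room with label $t'\succeq t$, at a cost of volume times distance. Let $c(x)$ be the least cost of clearing $x$, or $\infty$ if this is impossible. Computing $c(x)$ is a transportation problem.

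**Lemma 2.1.** $c(x+y)\le c(x)+c(y)$.

Proof: Join $(v,t)$ to $(v',t')$ by an uncapacitated arc of cost $\mathrm{dist}(v,v')$ whenever $t\preceq t'$. By transitivity and the triangle inequality, $c(x)$ is the least cost of a flow whose net outflow at each node is at least the entry of $x$. Such flows can be added. □

A *plan* installs some concentrators and gives each installed $i$ a multiset of *slots*. These are standard sizes in $(\beta_i,u_i]$ with sum at most $u_i$. A plan defines a vector $a_o$ at the vertex of each object $o$:

- Customer $j$ has traffic $d_j$ with label $\langle d_j\rangle$. It also has room $\varepsilon d_j$ with label $[\beta_j]$, called its *pocket*.
- An installed concentrator $i$ has room $s$ with label $\langle s\rangle$ for each slot $s$. It has further room with label $[\beta_i]$, bringing its total room to $(1+2\varepsilon)u_i$.
- Any other concentrator has the zero vector.

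For a set $Z$ of objects, let $a(Z)=\sum_{o\in Z}a_o$, and let $d(Z)$ be the total demand of its customers.

**Lemma 2.2.** *Suppose a plan has installation cost $f$ and $c(\sum_o a_o)=c_0<\infty$. In polynomial time we can find a design with cost at most $f+c_0/(1-2\varepsilon)$ and loads at most $(1+3\varepsilon)u_i/(1-2\varepsilon)$.*

Proof: A clearing assigns customers fractionally to bins, namely slots, bulk rooms of concentrators, and pockets. We round as in [12]. For each bin, list its customers by nonincreasing demand and pour their fractions into consecutive cells, each holding total fraction one, except possibly the last. This is a fractional matching of all customers to cells. Hence there is an integral matching on the same pairs with no greater cost.

A slot has at most one cell, so it gets at most one customer, of its own size. In any other bin, the customer of a cell after the first is no larger than the volume of the preceding cell. So the bulk room or pocket of $o$ is exceeded by at most $\beta_o\le\varepsilon\,\mathrm{size}(o)$.

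Let each customer in the pocket of $j$ follow $j$. Such customers are smaller than $j$, so no cycle arises. By induction on demand, $j$ and all its direct and indirect followers have volume at most $d_j/(1-2\varepsilon)$. This gives the load bound and, by the triangle inequality, the cost bound. □

## 3 Hierarchical Formulation and Decomposition Procedure

A *portal hierarchy* is a binary tree of vertex sets, called *clusters*. The root is $V$, the two children of a cluster partition it, and the leaves are single vertices. Each cluster $S$ has between one and ten *portals*, which are vertices of $T$, and a number $\Delta(S)$.

We require that $\Delta(S)$ bound the diameter of the set formed by $S$, its portals and the portals of its children, and that $\Delta$ not increase from parent to child. A leaf is its own only portal and has $\Delta=0$.

A *portal walk* from $v$ to $v'$ visits one portal of each cluster containing $v$ but not $v'$, from the smallest to the largest. It then visits one portal of each cluster containing $v'$ but not $v$, from the largest to the smallest. Let $\widehat{\mathrm{dist}}(v,v')$ be the least length of such a walk. Let $\Delta(v,v')$ be the value of $\Delta$ at the smallest cluster containing both vertices.

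**Lemma 3.1.** *There is $\Lambda=(\log n)^{O(1/\varepsilon)}$, with $\Lambda\ge\log n$, such that a list of portal hierarchies with the following properties can be built in polynomial time. Each satisfies*
$$\sum_{S':\ v\in S'\subseteq S}\Delta(S')\le\Lambda\Delta(S)\qquad\text{for all clusters } S \text{ and } v\in S. \tag{3.1}$$
*For every assignment $j\mapsto i(j)$ with cable cost $C=\sum_j d_j\,\mathrm{dist}(v_j,v_{i(j)})$, one of them satisfies*
$$\sum_j d_j\,\widehat{\mathrm{dist}}(v_j,v_{i(j)})\le(1+\varepsilon)C,\qquad \sum_j d_j\,\Delta(v_j,v_{i(j)})\le\Lambda C. \tag{3.2}$$

The proof is in Section 4. We set
$$\eta=\lfloor\varepsilon^2/\Lambda^4\rfloor_2,\qquad J=\lceil\sqrt{\log n}\,\rceil,\qquad M=\lfloor(\log n)^{2/3}\rfloor .$$
Thus $\log(1/\eta)=O_\varepsilon(\log\log n)$ and $2^J\ge1/\varepsilon$. A bulk label $[2^{kJ}]$ with $k$ an integer is called *aligned*.

The states of our dynamic program are the following vectors. A vector supported on the portals of $S$ is *short for $S$* if it is zero, or if it satisfies (a) and (b) for some object size $\tau$ and some power of two $G\in[\varepsilon\eta^n,\sum_jd_j]$. Here $\beta=\varepsilon\lfloor\tau\rfloor_2$.

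(a) Every label of value above $\beta$ that occurs is exact with value at most $\tau$, or aligned with value at most $2^J\tau$. Its entries are multiples of $\varepsilon^22^{-J}\beta$ of absolute value at most $n\tau$.

(b) At most $M$ labels of value at most $\beta$ occur. Each is $[\beta]$ or has value in $(\eta G/n,\,nG]$. Its entries are multiples of $\eta^2G$ of absolute value at most $G/\eta^2$.

**Lemma 3.2.** *The short vectors for a cluster can be listed in $N^{O(1)}n^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ time.*

Proof: There are polynomially many pairs $(\tau,G)$. Part (a) allows $O(\varepsilon^{-1}\log\varepsilon^{-1})$ entries, each with at most $n^2$ possible values. In part (b), each label and each entry takes $O_\varepsilon(\log\log n)$ bits, for a total of $O_\varepsilon(M\log\log n)\le\log n$ bits. □

Whether a vector can be cleared does not depend on its locations. The following subproblem is therefore a packing problem at a single point. We solve it in Section 6.

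**Lemma 3.3.** *Let $Z$ be a set of objects and $\delta$ a difference of two short vectors. In $N^{O(1)}n^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ time we can decide whether some plan for $Z$ has $c(a(Z)+\delta)<\infty$ and, if so, find one whose installation cost is within a factor $1+\varepsilon$ of the least.*

Let $f(Z,\delta)$ be the installation cost found, or $\infty$ if there is no such plan. Define
$$\Pi(S,Z,\delta)=f(Z,\delta)+\Delta(S)\big(d(Z)+\|\delta\|_1\big).$$

Number the objects by nondecreasing size, and let $S[r]$ be the set of objects in $S$ with number at most $r$. For $\sigma$ short for $S$, we define $\Phi(S,r,\sigma)$. One should think of $\sigma$ as the net traffic that $S[r]$ sends out through the portals. For a leaf,
$$\Phi(S,r,\sigma)=\Pi(S,S[r],-\sigma). \tag{3.3}$$
For a cluster with children $S_1,S_2$,
$$
\begin{aligned}
\Phi(S,r,\sigma)=\min\Big\{\,&\Pi\big(S,\ S[r]\setminus S[r'],\ \sigma'-\sigma\big)+c(\sigma_1+\sigma_2-\sigma')\\
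&+\Phi(S_1,r',\sigma_1)+\Phi(S_2,r',\sigma_2)\Big\}.
\end{aligned}\tag{3.4}
$$
The minimum is over $0\le r'\le r$ and over vectors $\sigma',\sigma_1,\sigma_2$ that are short for $S,S_1,S_2$ respectively.

```
Algorithm 1. Decomposition

begin
  round the demands and capacities to standard numbers;
  for each hierarchy of Lemma 3.1 do
    compute all values Φ(S, r, σ) bottom-up by (3.3) and (3.4);
  choose the hierarchy with the least Φ(V, n, 0);
  trace back the minimizers and unite their plans;
  return the design given by Lemma 2.2;
end
```

The main work, done in Section 5, is to show that short vectors suffice.

**Theorem 1.** *For some hierarchy in the list, $\Phi(V,n,0)\le(1+O(\varepsilon))\,OPT$.*

**Theorem 2.** *For every fixed $\varepsilon\in(0,1/2)$, a deterministic algorithm running in $N^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ time finds, for any feasible instance of $(U)$, a design with cost at most $(1+\varepsilon)OPT$ and loads at most $(1+\varepsilon)u_i$.*

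Proof: We claim that a finite $\Phi(S,r,\sigma)$ comes with a plan for $S[r]$ whose installation cost plus $c(a(S[r])-\sigma)$ is at most $\Phi(S,r,\sigma)$.

In each term $\Pi(S,Z,\delta)$, the vector $a(Z)+\delta$ has traffic at most $d(Z)+\|\delta\|_1$, and its locations are within $\Delta(S)$ of each other. So $\Pi$ bounds the installation cost plus the clearing cost. This settles the leaves. For (3.4), put $Z=S[r]\setminus S[r']$ and apply Lemma 2.1 to
$$a(S[r])-\sigma=(a(Z)+\sigma'-\sigma)+(\sigma_1+\sigma_2-\sigma')+\sum_{k=1}^2\big(a(S_k[r'])-\sigma_k\big).$$

The claim, Theorem 1 and Lemma 2.2 show that Algorithm 1 achieves factors $1+O(\varepsilon)$. Lemmas 3.1–3.3 give the running time. Finally, rescale $\varepsilon$. □

**Corollary 3.** *Let the distances in $(U)$ form an arbitrary metric on $n$ points. For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm finds, for any feasible instance, a design with loads at most $(1+\varepsilon)u_i$ and expected cost $O(\log n)\,OPT$.*

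Proof: By [5], one can sample in polynomial time a tree in which no distance shrinks and each distance grows by a factor $O(\log n)$ in expectation. Apply Theorem 2 to this tree. □

## 4 Computing the Portal Hierarchy

We prove Lemma 3.1 by a random construction with polynomially many outcomes.

**Pieces.** Root $T$ and decompose it into heavy paths. Assign each edge to the heavy path of its lower end, so that a heavy path starts with the light edge above it, if there is one. A path from the root meets at most $L=1+\lceil\log n\rceil$ heavy paths. Let $t_e$ be the distance from the start of the heavy path of $e$ to the upper end of $e$.

For a power of two $R$, define $\lambda_R(e)=0$ if $\ell_e\le R/n$. Otherwise let $\lambda_R(e)$ be the length of the part of $e$ lying more than $R/L$ from the start of its heavy path. Let $D_R(v)$ be the sum of $\lambda_R$ from the root to $v$. On a downward path, the true length exceeds the $\lambda_R$-length by at most $2R$.

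Choose $\theta\in[0,1)$ uniformly. An edge $e$ from $v$ down to $v'$ is *marked at $R$* if $(D_R(v),D_R(v')]$ meets $(\theta+\mathbb Z)R$. Then
$$R\cdot\Pr[e\text{ is marked at }R]\le\min\{R,\lambda_R(e)\}. \tag{4.1}$$

Let $q=\lceil c_1\varepsilon^{-1}\log L\rceil$ for a large constant $c_1$, and let $\rho=2^q$. Independently of $\theta$, choose a residue modulo $q$ uniformly. The *scales* are the powers of two whose exponent has this residue.

For a scale $R$, the *$R$-pieces* are the components left after deleting all edges marked at scales at least $R$. Every vertex of an $R$-piece is within $3R$ of its top vertex. For $R\le1/2$ the pieces are single vertices, and for $R\ge n\max_e\ell_e$ there is one piece. The portals of a piece are its top vertex and its lowest vertex on the heavy path of that top vert.

**Clusters.** Let $Q$ be a $\rho R$-piece consisting of several $R$-pieces. These form a tree, which we split as follows.

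Let $U$ be a connected set of at least two of them, with at most three neighboring $R$-pieces in $Q\setminus U$. Initially $U=Q$. Choose a separator piece $K\in U$: the median of the neighbors if there are three, and a centroid of $U$ otherwise. The children of $U$ are $K$ and $U\setminus K$. Divide $U\setminus K$ into its components by a balanced binary tree, and repeat on each component.

Each component has at most three neighbors, and at most two after a median step. Hence sizes halve every two rounds, and the depth is $O(\log^2n)$. Each resulting cluster of several $R$-pieces has at most four neighboring $R$-pieces in $Q$. Its portals are those of $Q$ and those of these neighbors, at most ten in all, and we give it $\Delta=6\rho R$.

Doing this for all scales gives a portal hierarchy. A vertex lies in $O(\log^2n)$ clusters per scale, so (3.1) holds whenever $\Lambda$ is a large enough multiple of $\log^2n$.

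**The smallest common cluster.** Let $v\ne v'$, and let $R$ be the largest scale at which an edge between them is marked. Then $\Delta(v,v')=6\rho R$. By (4.1),
$$\mathbb E\,\Delta(v,v')\le6\rho\sum_{e}\ \sum_{R=2^k<n\ell_e}\min\{R,\ell_e\}=O(\rho\log n)\,\mathrm{dist}(v,v'), \tag{4.2}$$
where $e$ runs over the path from $v$ to $v'$.

**Detours.** Call an edge $e$ *bad at $R$* if it joins two $R$-pieces and its upper end is not a portal of its $R$-piece. The lower end is always a portal. If $e$ is bad at $R$, then $t_e\le3R$. Indeed, otherwise the heavy path of $e$ passes through the top of the upper piece, and the upper end of $e$ is the second portal.

Let $R$ again be the largest scale separating $v$ and $v'$. For each cluster containing $v$ but not $v'$, we choose a vertex $z$ on the path from $v$ to $v'$, and a piece containing $z$.

- For a piece containing $v$, and for the clusters of several smaller pieces created by splitting it, $z$ is the last vertex of the path in that piece.
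- For a cluster of several $R$-pieces inside the common $\rho R$-piece, $z$ is the first vertex of the path outside the cluster. It lies in a neighboring $R$-piece.

Use $z$ if it is a portal of the chosen piece, and the top of that piece otherwise. In both cases this is a portal of the cluster. Proceed symmetrically from $v'$.

The vertices $z$ occur in order along the path. This is clear on each side. To compare the two sides, let $K$ be the first separator that meets the path when the common $\rho R$-piece is split. Every cluster containing exactly one of $v,v'$ avoids $K$ or lies in $K$. So the choices from $v$ precede or coincide with the choices from $v'$.

Replacing $z$ by the top of an $R'$-piece adds at most $6R'$ to the walk, and happens only when $z$ is the upper end of a path edge that is bad at $R'$. Repetitions of the same replacement on one side are consecutive and cost nothing more. Therefore
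$$\widehat{\mathrm{dist}}(v,v')-\mathrm{dist}(v,v')\le12\sum_e\ \sum_{R':\ e\text{ bad at }R'}R'.$$

If the inner sum is nonzero, it is at most twice the largest scale $R^*$ at which $e$ is marked, and $t_e/3\le R^*<L(t_e+\ell_e)$. Each power of two is a scale with probability $1/q$. By (4.1), the expected inner sum is at most
$$\frac2q\sum_{t_e/3\,\le\,2^k\,<\,L(t_e+\ell_e)}\min\{2^k,\ell_e\}=O\Big(\frac{\ell_e\log L}{q}\Big).$$
Here the terms with $2^k\le\ell_e$ sum to at most $2\ell_e$. The other terms have $2^k\ge(t_e+\ell_e)/4$, so there are $O(\log L)$ of them.

For large $c_1$, the expected excess is thus at most $(\varepsilon/3)\,\mathrm{dist}(v,v')$. Take $\Lambda=c_2\rho\log^2n$ with $c_2$ large. Markov's inequality, applied to the demand-weighted excess and to (4.2), gives (3.2) with probability at least $1/3$.

Finally, only polynomially many values of $R$ matter. For each edge and each $R$, the values of $\theta$ that mark the edge form an interval modulo one. We list all residues and one $\theta$ between each two consecutive interval endpoints. This proves Lemma 3.1. □

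## 5 Constructing the Short Vectors

We prove Theorem 1. Fix an optimal assignment $j\mapsto i(j)$, its cable cost $C$, and a hierarchy satisfying (3.2). The *weight* $w(o)$ of an object is its demand if it is a customer, and its optimal load if it is a concentrator. We construct the choices in (3.4) in five steps.

### Step 1. Choosing the thresholds

For a non-leaf cluster $S$, let $W(S)$ be the total demand of the pairs $(j,i(j))$ that have an end in $S$ but do not have both ends in one child of $S$. Such an $S$ is contained in the smallest cluster containing the pair. By (3.1) and (3.2),
$$\sum_SW(S)\Delta(S)\le2\Lambda^2C. \tag{5.1}$$

Give each object an *allowance* $\varepsilon w(o)$, and process the clusters from the root down. At a non-leaf $S$, let $Y(S)$ be the total allowance that proper ancestors of $S$ have spent on objects in $S$. Put
$$G(S)=\big\lfloor\eta\,(W(S)+Y(S))\big\rfloor_2 .$$

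If $G(S)=0$, do nothing. Otherwise scan the objects of $S$ not yet lifted, in decreasing order of their numbers.

- If the current object has at least $G(S)$ of unspent allowance, spend $G(S)$ of it, call the object the *host* of $S$, and stop.
- Otherwise *lift* the object at $S$ and spend all its remaining allowance. Stop if $S$ has now spent at least $G(S)$.

At a leaf, lift all remaining objects.

Let $Z_S$ be the set of objects lifted at $S$. The objects of $S$ lifted strictly below $S$ are *active in $S$*. They form a set $S[r']$, and this defines $r'$ in (3.4). A host is the largest active object of $S$, and it remains the largest in every descendant where it is active.

By induction on the depth, every nonzero $G(S)$ is at least $\varepsilon\eta^n$. Indeed, all allowances start as multiples of $\varepsilon$, and each level refines the common unit by at most a factor $\eta$. Also $G(S)\le\sum_jd_j$.

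Cluster $S$ spends at most $2G(S)$, and a lifted object has no allowance left. Hence the objects of $S$ lifted at $S$ or above have total weight at most
$$(Y(S)+2G(S))/\varepsilon. \tag{5.2}$$

Put $\Gamma=\sum_SG(S)\Delta(S)$ and $\Omega=\sum_Sw(Z_S)\Delta(S)$, where leaves contribute zero. An amount spent by a cluster $A$ on $o$ is counted in $Y(S)$ only if $o\in S\subset A$. So (3.1) gives $\sum_SY(S)\Delta(S)\le2\Lambda\Gamma$. With (5.1), this yields $\Gamma\le\eta(2\Lambda^2C+2\Lambda\Gamma)$. Using also (5.2), we obtain
$$\Gamma\le4\eta\Lambda^2C,\qquad\Omega\le4\Lambda\Gamma/\varepsilon. \tag{5.3}$$

### Step 2. Routing the optimal assignment

We form an auxiliary tree. Each cluster $S$ has a node called its *pool*, which holds $Z_S$. Each non-leaf cluster also has a *junction*, linked to the pool of $S$ and to the pools of its two children. Pools and junctions correspond to the first and second terms of (3.4).

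A *stream* is a volume with a fixed label that follows a simple path in this tree. On each link it uses a portal of the cluster whose pool is on that link. It uses the same portal on both links of a pool that it passes through. When passing through a junction, it moves between two portals. Its *length* is the sum of these moves.

The *route* of customer $j$ is a stream of volume $d_j$ and label $\langle d_j\rangle$, from the pool holding $j$ to the pool holding $i(j)$. There are two cases.

- Neither end is lifted at a cluster containing both. We use the portals of a shortest portal walk, so the length is at most $\widehat{\mathrm{dist}}(v_j,v_{i(j)})$.
- Some end is lifted at a cluster containing both. Let $A$ be the highest such cluster. The route passes only junctions of clusters within $A$ that contain the other end. With any choice of portals, its length is at most $\Lambda\Delta(A)$.

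Thus the sum of volume times length over all routes is at most
$$(1+\varepsilon)C+\Lambda\Omega. \tag{5.4}$$

A route through the junction of $S$ has an end that is active in $S$. It is counted in $W(S)$, or else it has an end in $S$ that is lifted at $S$ or above. So no route passes if $G(S)=0$ or if $S$ has no active object. Call all other junctions *busy*. At a busy junction write
$$G=G(S),\quad g=\eta G,\quad\tau=\text{the largest active size},\quad\beta=\varepsilon\lfloor\tau\rfloor_2 .$$
By (5.2), the volume $X$ of the routes through it satisfies
$$X\le4G/(\varepsilon\eta). \tag{5.5}$$
Each of these routes has demand at most $\min\{\tau,X\}$.

### Step 3. Reducing the number of labels

Let *block $k$* consist of the demands in $(2^{(k-1)J},2^{kJ}]$. We convert some routes of block $k$ into streams with the aligned label $[2^{kJ}]$. A route is converted at most once, and the resulting streams are never changed again.

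An *entrance* of a junction is a link together with a portal on it. A junction has at most 30 entrances. Take all entrances of all busy junctions in any order. At each, perform the following procedure once for even $k$ and once for odd $k$.

Maintain a list of *vacancies*. A vacancy is a volume together with a continuation, that is, a path with portals starting from the entrance. Initially there is one vacancy, of volume $g$, whose continuation ends at once in the junction. Process the blocks of the given parity with $2^{kJ}\le\min\{\beta,g/2\}$ in decreasing order.

1. Let $\mu$ be the total vacant volume. Among the unconverted routes of block $k$ that come in through this entrance, select a maximal set of volume at most $\mu$.
2. Give each selected route the label $[2^{kJ}]$ and keep its part up to the entrance. From there, let it follow vacancies, filling them one after another and splitting when necessary.
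3. After all selected routes are placed, add for each of them a vacancy of volume $(1+\varepsilon)d_j$ along its former continuation.

When all entrances have been treated, the following properties hold.

**(P1)** *The volume on each link, and on each move between portals, is at most $1+\varepsilon$ times its value in Step 2. Concentrator $i$ receives at most $(1+\varepsilon)w(i)$.*

Each converted route is replaced by its own first part and by at most $1+\varepsilon$ times its volume on its second part.

**(P2)** *Each bulk label received by concentrator $i$ is $\preceq[\beta_i]$. Each customer with a stream reaching a busy junction has demand at most the value of $\min\{\tau,X\}$ there.*

A vacancy used by block $k$ and leading to $i$ was left by a customer of a block $k'\ge k+2$. So $u_i>2^{(k+1)J}$, and $\beta_i\ge2^{kJ}$. Moreover, a stream follows only its own route and the former route of a larger customer.

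**(P3)** *Stream volumes with label $[2^{kJ}]$ are multiples of $\varepsilon^22^{(k-1)J}$.*

This number divides $g$ whenever block $k$ is processed. It also divides $d_j$ and $(1+\varepsilon)d_j$ for all customers in blocks $k'\ge k$.

**(P4)** *The streams ending in a busy junction have total volume at most $60g$ and labels $\preceq[\beta]$.*

These streams use the initial vacancies.

**(P5)** *Only $O_\varepsilon(J\log\log n)$ exact labels occur at a junction.*

The volume $\mu$ starts at $g$ and increases at each block by $\varepsilon$ times the selected volume. Suppose some route of a processed block is not selected. Then $\mu<X$. Since this route has demand at most $g/2\le\mu/2$, the selected volume exceeds $\mu/2$. So $\mu$ grows by a factor at least $1+\varepsilon/2$.

By (5.5), this happens for $O_\varepsilon(\log\log n)$ blocks in each run, and a block contains $J/\varepsilon$ standard numbers. The unprocessed demands lie between $2^{-J}\min\{\beta,g/2\}$ and $\min\{\tau,X\}$. This range contains $O_\varepsilon(J+\log\log n)$ standard numbers. Later conversions only remove exact labels, which proves (P5).

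### Step 4. Rounding the vectors

From each busy junction, send out *spare streams* with label $[\beta]$ and total volume $G$. If $S$ has a host, they go to the pool holding the host, through any portals. Otherwise $S$ spent at least $G$ on $Z_S$, and they go to the pool of $S$.

In either case, assign them to objects of size at least $\tau$, giving no object more than $S$ spent on it. In total, object $o$ receives at most $\varepsilon w(o)$, with labels $\preceq[\beta_o]$. By (3.1), the sum of volume times length over all spare streams is at most $\Lambda\Gamma$.

Spare streams from ancestors that pass the junction of $S$ have volume at most $Y(S)$, and their host is the largest active object of $S$. So that junction is busy, and their label equals its own $[\beta]$.

For a junction and an incident link $e$, let $x_e$ be the volume entering through $e$ minus the volume leaving through $e$, indexed by portal and label. At a junction that is not busy, $x_e=0$, and we put $\hat x_e=0$. At a busy junction, we obtain $\hat x_e$ from $x_e$ as follows.

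1. Call a label *tiny* if it differs from $[\beta]$ and has value at most $\min\{\beta,g/n\}$. Add each positive entry with a tiny label to the entry with label $[\beta]$ at the same portal. Then set all entries with tiny labels to zero.
2. Round each entry whose label has value at most $\beta$ up to a multiple of $\eta g=\eta^2G$.

We check that $\hat x_e$ is short. Part (a) follows from (P2), (P3) and the fact that demands are standard. In particular, each customer contributes at most $\tau$ to an entry.

For part (b), the remaining labels other than $[\beta]$ have values in $(g/n,\,2^JX]\subseteq(\eta G/n,\,nG]$. This range contains $O(\log n/J)$ aligned labels. With (P5), the number of labels is $O_\varepsilon(\sqrt{\log n}\log\log n)\le M$. The entries have absolute value at most $(1+\varepsilon)X+Y(S)+2G\le G/\eta^2$.

Tiny labels belong to customers of demand at most $g/n$, so they carry at most $g$ on a link. Consequently
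$$c(x_e-\hat x_e)=0,\qquad\|\hat x_e-x_e\|_1\le2g+10M\eta g\le3g, \tag{5.6}$$
and $\hat x_e-x_e$ involves only labels $\preceq[\beta]$.

Let $e_0,e_1,e_2$ be the links from the junction of $S$ to the pools of $S,S_1,S_2$. In (3.4) we choose
$$\sigma'=-\hat x_{e_0},\qquad\sigma_1=\hat x_{e_1},\qquad\sigma_2=\hat x_{e_2}.$$
The vector $\sigma$ of $S$ is the one chosen by its parent, and is zero at the root.

### Step 5. Bounding the cost

*Junctions.* At a busy junction we must clear
$$\sigma_1+\sigma_2-\sigma'=\sum_ex_e+\sum_e(\hat x_e-x_e).$$
The streams passing through are cleared by their own moves. What remains is the traffic of the streams ending here and the traffic created by rounding. By (P4) and (5.6), it has volume at most $69g\le G$ and labels $\preceq[\beta]$.

The spare streams starting here supply room $G$ with label $[\beta]$. So the remainder is cleared at cost at most $G\Delta(S)$. By (5.4) and (P1), all junction terms together are at most
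$$(1+\varepsilon)\big((1+\varepsilon)C+\Lambda\Omega\big)+(\Lambda+1)\Gamma. \tag{5.7}$$

*Pools.* Install the concentrators of the optimal design. Give $i$ a slot for each of its unconverted customers with $d_j>\beta_i$. These slots sum to at most $u_i$. All other streams that $i$ receives have labels $\preceq[\beta_i]$. Its total receipts, spare streams included, are at most $(1+2\varepsilon)w(i)$, so they fit. Spare streams assigned to a customer fit in its pocket.

For the pool of $S$, let $\delta_0=-\sum_ex_e$ and $\delta=-\sum_e\hat x_e$, summed over the links of this pool. Then $\delta=\sigma'-\sigma$, with $\sigma'=0$ at a leaf.

Streams passing through the pool cancel in $\delta_0$. Streams starting in it give room for its customers, and streams ending in it fit as just shown. Hence $c(a(Z_S)+\delta_0)<\infty$. By (5.6) and Lemma 2.1, also $c(a(Z_S)+\delta)<\infty$.

Furthermore, $\|\delta_0\|_1\le(1+2\varepsilon)w(Z_S)$. By (5.6), $\|\delta-\delta_0\|_1$ is at most the sum of the values of $G$ at the adjacent junctions. Since $\Delta$ does not increase from parent to child, Lemma 3.3 bounds all pool terms together by
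$$(1+\varepsilon)(OPT-C)+3\Omega+3\Gamma. \tag{5.8}$$

By (5.3), the terms with $\Omega$ and $\Gamma$ in (5.7) and (5.8) amount to $O(\eta\Lambda^4C/\varepsilon)=O(\varepsilon C)$. Adding (5.7) and (5.8) proves Theorem 1. □

## 6 Solving the Subproblem

It remains to prove Lemma 3.3. Sum the entries of $a(Z)+\delta$ over all vertices, and let $x_t$ be the total for label $t$.

Room with an exact label can be used only by that label. After such use, any remaining traffic can go to exactly those bulk rooms whose value is at least its own. These sets of rooms are nested. By Hall's condition, the vector can be cleared if and only if
$$B(b):=\sum_{s>b}\max\{x_{\langle s\rangle},0\}+\sum_{b'>b}x_{[b']}\le0\qquad\text{for every power of two } b. \tag{6.1}$$

Try each possible value $f^*$ of the largest installation cost in an optimal plan. Discard more expensive concentrators. If $f^*>0$, round the other costs up to multiples of $\varepsilon f^*/n$. This loses a factor at most $1+\varepsilon$ and leaves $O(n^2/\varepsilon)$ possible total costs.

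We check (6.1) for decreasing $b$, from above the largest label value to below the smallest. Only concentrators with $u_i>b$ affect $B(b)$. Between the checks for $2b$ and $b$, we decide those with $b<u_i\le2b$, one at a time. Each is either left out or given a multiset of at most $2/\varepsilon$ slots, so it has $O_\varepsilon(1)$ options.

The state of a partial plan consists of its rounded cost and of the room it supplies at each label of value at most $2b$. Among partial plans with the same state, we keep one with the least $B(2b)$. This is valid because each later value $B(b')$ is $B(2b)$ plus terms determined by the state, the later decisions and the input. At each check, we discard the partial plans that violate (6.1).

A decided concentrator has $u_i>b$. Its labels therefore have value at least $\varepsilon b$, and its rooms are multiples of $\varepsilon^2b$. If it supplies a label of value at most $2b$, then $u_i<4b/\varepsilon$. Thus a state has $O(\varepsilon^{-1}\log\varepsilon^{-1})$ room entries, each with $O(n/\varepsilon^3)$ possible values. There are polynomially many stages, and Lemma 3.3 follows. □

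## 7 Conclusions

With an arbitrarily small fixed overload, concentrator location on trees has a polynomial-time approximation scheme without the contiguity restriction and without any bound on the spread of demands or capacities. The same algorithm gives a logarithmic ratio in general metrics. The result is theoretical: its constants grow quickly as $\varepsilon$ decreases, and we have not implemented it.

Two features of the contiguous model in [4] are not covered. Fixed cable charges are an obstacle because our rerouting may use edges that the optimal design does not pay for. Mutually exclusive concentrator types at one node are an obstacle because they may be decided in different pools. We leave open whether the scheme extends to either.
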